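# Stochastic approximation of hybrid systems at a conical equilibrium: rates, limit laws, and convergence to repellers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how a stochastic approximation of a hybrid system behaves near an equilibrium at the vertex of a smooth conical flow set, when jumps return the state to the interior of the cone. The step sizes are $h_k=ak^{-b}$ with $0<b\le1$, and the noise is nondegenerate with moments of all orders. The behavior is governed by an exponent $\alpha\ge0$ that depends on the cone, the jump map, and the noise covariance, but not on the flow map. A repelling equilibrium is almost surely avoided if $b\alpha\le2$. If $b\alpha>2$ and the noise has full support, it is the limit with positive probability. For solutions converging to an attracting equilibrium, with $a$ large enough when $b=1$, the exact almost sure rate exponent is $\max\{b/2,\,b-1/\alpha\}$. If that convergence is almost sure and $\alpha<2$, the error divided by $\sqrt{h_k}$ has a universal non-Gaussian limit law. If instead $\alpha>2$ and the noise has a limiting density, the error divided by $h_k$ has a limit law with tail index $\alpha-2$. The proofs use homogeneous harmonic functions, martingale methods, and the continuation of a hybrid diffusion past its Zeno time.

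*Keywords:* hybrid systems, stochastic approximation, convergence rates, avoidance of traps, Zeno behavior, martingale methods.

## 1. Introduction

The local theory of the Robbins–Monro algorithm [1] rests on two facts. First, near a linearly stable equilibrium, with nondegenerate noise and sufficient gain, the error has the order of the square root of the step size. It is asymptotically normal [2], [3] and obeys a law of the iterated logarithm [4]. Second, a linearly unstable equilibrium is the limit with probability zero [5], [6], although this can fail when the noise vanishes there [7]. Versions of both facts are known for nonsmooth problems [8], [9].

Teel, Sanfelice, and Goebel [10] developed stochastic approximation for hybrid inclusions [11],
$$x\in C\quad \dot x\in F(x),\qquad\qquad x\in D\quad x^+\in G(x).\tag{1}$$
Their simulator, with step size $h^+$ and noise $y^+$, is
$$x\in C\quad x^+-x\in h^+\widehat F(x,y^+,h^+),\qquad\qquad x\in D\quad x^+\in G(x).\tag{2}$$
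They gave conditions for almost sure boundedness and for convergence to the chain-recurrent set of (1). The limit sets were later shown to be internally chain transitive [12], and two time scales were treated in [13]. These results describe where the limit set can lie. They give no rate and no limit law, and they cannot distinguish an attracting equilibrium from a repelling one.

The aim here is to settle these questions at an equilibrium where flows and jumps interact, so that (1) is approximated by a conical hybrid system, as in [14]. Both classical facts can fail, and each has an exact replacement. Suppose that the cone is connected and smooth away from its vertex, that jumps land in its interior, that the noise is nondegenerate with all moments, and that $h_k=ak^{-b}$. Then there is a *collapse exponent* $\alpha\ge0$ with the following properties.

(i) A repelling equilibrium is almost surely avoided if $b\alpha\le2$. If $b\alpha>2$ and the noise has full support, it is the limit with positive probability from every initial condition (Theorem 6.3).

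(ii) At an attracting equilibrium, with $a$ large enough if $b=1$, almost every sample path that converges to it satisfies
$$\limsup_{k\to\infty}\frac{\log|x_k|}{\log k}=-\max\Big\{\frac b2,\ b-\frac1\alpha\Big\}.$$
For $b\alpha>2$, an integral test replaces the law of the iterated logarithm (Theorems 6.2 and 6.4).

(iii) In the setting of (ii), suppose that convergence is almost sure. If $\alpha<2$, then $x_k/\sqrt{h_k}$ has a non-Gaussian limit law. If $\alpha>2$ and the noise has a limiting density, then $x_k/h_k$ has a limit law with tails of order $R^{2-\alpha}$ (Theorems 7.1 and 7.2).

The mechanism is that noise creates Zeno behavior that (1) need not have. The simulator always gets past the Zeno point, and $\alpha$ measures how hard it is to get away again. The faster rates rely on the jumps in (2) being evaluated without noise, so they do not conflict with statistical lower bounds. Degenerate noise, as in the Bouncing Ball of [10], is not covered, nor is the limit law at $\alpha=2$.

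The closest precedents lie outside stochastic approximation. For obliquely reflected Brownian motion in a wedge [15] or a cone [16], the degree of a homogeneous harmonic function decides whether the vertex is reached and whether it can be left, with thresholds $0$ and $2$. That idea, the use of the Krein–Rutman theorem, and the identification of the process at the vertex by a ratio limit are adapted from those papers. Noise-induced Zeno behavior is known for a randomly forced inelastic particle [17], [18]. The martingale estimates follow Lamperti's method for walks with vanishing drift [19], [20].

The paper is organized as follows. Section 2 gives the assumptions. Section 3 defines $\alpha$ through Theorem 3.1, whose proof is in Section 8. Sections 4 and 5 study the scales $h_k$ and $\sqrt{h_k}$. Section 6 proves (i) and (ii), and Section 7 proves (iii).

*Notation:* $\mathbb B$ is the closed unit ball. The positive constants $c$ and $L$ may change from line to line. The relation $u\lesssim v$ means $u\le Lv$, and $u\asymp v$ means $u\lesssim v\lesssim u$. A map $\Psi$ has *degree* $m$ if $\Psi(tx)=t^m\Psi(x)$ for all $t>0$. Smoothness and positivity of such maps are meant away from the origin. $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\mathcal F_k$. "Large $k$" means beyond a deterministic index.

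## 2. Solutions near a conical equilibrium

**Assumption 2.1.** *The dimension is $n\ge2$. There is a connected open cone $K\subset\mathbb R^n\setminus\{0\}$ whose trace on the unit sphere is the interior of a compact $C^\infty$ manifold with nonempty boundary. There are maps $F_0,G_0:\mathbb R^n\to\mathbb R^n$ of degree one, with $F_0$ Lipschitz and $G_0$ smooth, such that:*

1. *$G_0(x)\in K$ for all $x\notin K\cup\{0\}$;*
2. *for $x\in C$ near the origin, $\operatorname{dist}(x,K)\le L|x|^2$ and $F(x)\subset F_0(x)+L|x|^2\mathbb B$;*
3. *for $x\in D$ near the origin, $\operatorname{dist}(x,\mathbb R^n\setminus K)\le L|x|^2$ and $G(x)\subset G_0(x)+L|x|^2\mathbb B$;*
4. *$G(x)\subset L|x|\mathbb B$ for all $x\in D$, and $G(D)\cap D\subset\{0\}$.*

Solutions to (2) are understood as in [10, Section 4]. They are assumed complete in the $t$ direction, that is, to take infinitely many flow steps. Let $x_k\in C$ be the state from which flow step $k+1$ is taken. This sequence is adapted to the filtration $\{\mathcal F_k\}$ [10, Lemma 5.2]. By item 4,
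$$x_{k+1}^-=x_k+h_{k+1}(f_k+\xi_{k+1}),\qquad x_{k+1}=x^-_{k+1}\ \text{ or }\ x_{k+1}\in G(x^-_{k+1}),\tag{3}$$
where the second option requires $x^-_{k+1}\in D$. Here $f_k$ is the conditional mean of the selection from $\widehat F$, so that $\mathbb E_k\xi_{k+1}=0$. The choice between flowing and jumping on $C\cap D$ may follow any adapted rule.

**Assumption 2.2.** *The step sizes are $h_k=ak^{-b}$ with $a>0$ and $b\in(0,1]$. There are a positive definite matrix $\Sigma$ and $r_0>0$ such that, whenever $x_k$ is in a fixed neighborhood of the origin:*

1. *$f_k\in F(x_k)+Lh_k\mathbb B$ and $|\mathbb E_k\xi_{k+1}\xi_{k+1}^T-\Sigma|\le L(|x_k|+h_k)$;*
2. *$\mathbb E_k|\xi_{k+1}|^q\le L_q$ for every $q\ge1$;*
3. *the conditional law of $\xi_{k+1}$ dominates $c$ times Lebesgue measure on $r_0\mathbb B$.*

Both assumptions hold throughout. After a linear change of coordinates, $\Sigma=I$.

The origin is called *attracting* if, for some $c,L>0$, all solutions $\phi$ to the conical system with data $(\overline K,F_0,\partial K,G_0)$ satisfy $|\phi(t,j)|\le Le^{-c(t+j)}|\phi(0,0)|$. It is called *repelling* if they satisfy $|\phi(t,j)|\ge L^{-1}e^{c(t+j)}|\phi(0,0)|$. The next lemma uses Rosier's construction [21]; see [22] for its hybrid version.

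**Lemma 2.3.** *If the origin is attracting, there are $\kappa>0$ and a smooth positive function $W$ of degree one such that $\nabla W\cdot F_0\le-\kappa W$ on $\overline K\setminus\{0\}$ and $W\circ G_0<W$ on $\partial K\setminus\{0\}$. If it is repelling, the same holds with $\nabla W\cdot F_0\ge\kappa W$ and $W\circ G_0>W$.*

**Proof.** If the origin is attracting, the converse theorem of [23] gives a smooth, positive definite, radially unbounded $U$ with $\nabla U\cdot F_0\le-U$ on $\overline K$ and $U\circ G_0\le U/e$ on $\partial K$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, with $\chi'>0$ in between. Then
$$W(x)=\int_0^\infty t^{-2}\chi(U(tx))\,dt$$
has degree one and decreases strictly along flows and jumps. Compactness of the sphere gives $\kappa$.

If the origin is repelling, the inversion $x\mapsto x/|x|^2$ produces an attracting system on the same cones, with continuous maps of degree one. If $\widetilde W$ is its function, take $W(x)=1/\widetilde W(x/|x|^2)$. $\square$

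Put $\beta=0$ if $b<1$ and $\beta=1/a$ if $b=1$, so that $h_k/h_{k+1}=1+(\beta+o(1))h_k$. *The attracting case* means that the origin is attracting and $\beta<2\kappa$. This is no restriction when $b<1$, and it asks for $a>1/(2\kappa)$ when $b=1$.

Two rescalings are used:
$$X_k:=x_k/h_k,\qquad Y_k:=x_k/\sqrt{h_k},$$
and likewise $X_k^-$ and $Y_k^-$. Let $F_\beta(y):=F_0(y)+\beta y/2$. Near the origin, (3) gives
$$X^-_{k+1}=X_k+\xi_{k+1}+O\big(h_k(1+|X_k|)\big),\tag{4}$$
$$Y^-_{k+1}=Y_k+h_{k+1}\big(F_\beta(Y_k)+e_k\big)+\sqrt{h_{k+1}}\,\xi_{k+1},\qquad |e_k|\lesssim(o(1)+|x_k|)|Y_k|+\sqrt{h_k}.\tag{5}$$
The error terms are $\mathcal F_k$-measurable.

**Example 2.4 (Sector with resets).** In polar coordinates $(r,\varphi)$ on $\mathbb R^2$, let $K=\{r>0,\ |\varphi|<\theta/2\}$ with $\theta\in(0,\pi)$. For $\gamma\in(0,1)$, take
$$C=\overline K,\qquad F(x)=\pm x,\qquad D=\mathbb R^2\setminus K,\qquad G(x)=(\gamma|x|,0),$$
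with additive standard Gaussian noise. For $F(x)=-x$ the origin is attracting, with $W(x)=|x|$ and $\kappa=1$. For $F(x)=x$ it is repelling: every nonzero solution to (1) jumps at most once and grows exponentially.

## 3. The collapse exponent

At distances much smaller than $\sqrt{h_k}$ from the origin, the noise dominates the flow map. The relevant model there is Brownian motion in $K$, reset by $G_0$ on $\partial K$.

**Theorem 3.1.** *There is at most one $\alpha>0$ for which a smooth positive function $V$ of degree $\alpha$ on $\mathbb R^n$ satisfies*
$$\Delta V=0\ \text{ on }K,\qquad V\circ G_0=V\ \text{ on }\partial K.\tag{6}$$
*If there is none, then there is a smooth positive $V$ of some degree $p\in(0,1)$, harmonic on $K$, with $V\circ G_0=\Lambda V$ on $\partial K$ for a constant $\Lambda>1$.*

The proof is postponed to Section 8. The number $\alpha$ is the *collapse exponent*, and $\alpha:=0$ if (6) has no solution. In the original coordinates, $\Delta V$ reads $\operatorname{tr}(\Sigma\nabla^2V)$. Below, $V$ is the function from Theorem 3.1 and $p$ is its degree, so $p=\alpha$ whenever $\alpha>0$.

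When $\alpha>0$, $V$ is a local martingale along the reset Brownian motion. From a small radius $r$, that process reaches radius one before collapsing to the origin with probability of order $r^\alpha$.

**Example 3.2 (Sector with resets, and its exponent).** In Example 2.4, $V=r^\alpha\cos(\alpha\varphi)$ on $\overline K$, where $\alpha$ is the root in $(0,\pi/\theta)$ of
$$\cos(\alpha\theta/2)=\gamma^\alpha.$$
Every positive value of $\alpha$ occurs. If $\gamma=\cos(\theta/2)$, a jump from $\partial K$ resets the second coordinate to zero, and $\alpha=1$. If $\theta=\pi/6$ and $\gamma=2^{-1/4}\approx0.84$, then $\alpha=4$.

Fix a smooth $\psi$ of degree zero with values in $[0,1]$, equal to $1$ on $\partial K$, equal to $0$ on $G_0(\partial K)$, and supported where $G_0\ne0$. Then $\rho(x):=|x|^{1-\psi(x)}|G_0(x)|^{\psi(x)}$ is smooth, positive, and of degree one, and
$$\rho\circ G_0=\rho\quad\text{on }\partial K.$$

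## 4. Martingale estimates at the scale of the step size

**Lemma 4.1.** *Let $R>0$ and let $B$ be an open ball with closure in $K$. For every large enough $N$ there is $c>0$ such that $\mathbb P_k(X_{k+N}\in B)\ge c$ on $\{|X_k|\le R\}$ for large $k$.*

**Proof.** Each point of $\overline K\cap R\mathbb B$ can be joined to the center of $B$ by a chain of points of $K$ with gaps less than $r_0/2$. By compactness, finitely many chains suffice, and repeating points gives them any common large length $N$. For large $k$, $X_k$ is within $o(1)$ of $\overline K$, the error in (4) is $o(1)$, and small balls around the chain points miss $D/h_j$ for $j\ge k$. By item 3 of Assumption 2.2, these balls are visited in order with probability bounded below. $\square$

**Lemma 4.2.** *There are $R_1>R_0>0$, $\delta>0$, and an adapted process $\Theta_k\ge1$ such that $\Theta_k\asymp(1+|X_k|)^p$, $\Theta_k=1$ if $|X_k|\le R_0$, and $\Theta_k\ge2$ if $|X_k|\ge R_1$. For large $k$, the following hold on $\{|Y_k|\le\delta\}$.*

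*(a) For every convex nondecreasing $\chi\in C^2([1,\infty))$ of polynomial growth,*
$$\mathbb E_k\chi(\Theta_{k+1})\ge\chi(\Theta_k)+c\,\mathbf 1_{\{|X_k|\ge R_1\}}\,\Theta_k^{2-2/p}\min_{[\Theta_k,2\Theta_k]}\chi'',$$
*where $c$ does not depend on $\chi$.*

*(b) If $\alpha>0$, an adapted process $\Phi_k$ with $|X_k|^\alpha\lesssim\Phi_k\lesssim1+|X_k|^\alpha$ satisfies*
$$\mathbb E_k\Phi_{k+1}\le\Phi_k+L\mathbf 1_{\{|X_k|\le R_0\}}.$$

*(c) If $\alpha>2$, there is $s>2$ such that the first $j>k$ with $|X_j|\le R_0$ or $|Y_j|>\delta$ satisfies $\mathbb E_k(j-k)^{s/2}\lesssim(1+|X_k|)^s$.*

**Proof.** Write $r=|X_k|$ and $h=h_k$. Suppose first that $R_0\le r\le\delta h^{-1/2}$, where $R_0$ is large and $\delta\le1$. Let $\Psi$ be smooth of degree $m>0$.

The event $|\xi_{k+1}|>r^{1/4}$ contributes $O(r^{m-3})$ to the conditional expectations of $|\Psi(X^-_{k+1})|$ and $|\Psi(X_{k+1})|$. This follows from the moment bounds and item 4 of Assumption 2.1. Off this event, apply Taylor's formula to (4). The covariance error is $O(hr)=O(1/r)$, and $X_k$ is within $O(hr^2)=O(1)$ of a point $\bar X\in\overline K$. Hence
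$$\mathbb E_k\Psi(X^-_{k+1})=\Psi(X_k)+\tfrac12\Delta\Psi(\bar X)+O(r^{m-3}+hr^m).\tag{7}$$
If $|\xi_{k+1}|\le r^{1/4}$ and a jump occurs, then $X^-_{k+1}$ is within $O(1)$ of $\mathbb R^n\setminus K$. It is therefore within $O(r^{1/4})$ of some $X'\in\partial K$, and $X_{k+1}$ is within $O(r^{1/4})$ of $G_0(X')$. Thus
$$\Psi(X_{k+1})-\Psi(X^-_{k+1})=\Psi(G_0(X'))-\Psi(X')+O(r^{m-3/4}).\tag{8}$$

Choose $s$ with $\max\{0,p-\frac12\}<s<p$, and with $s>2$ if $p>2$. On $\overline K\setminus\{0\}$,
$$\Delta V^t=t(t-1)V^{t-2}|\nabla V|^2,$$
and $\nabla V\ne0$ by Euler's identity. So, for small $\varepsilon>0$, the functions $w:=V^{s/p}(1+\varepsilon\psi)$ and $u:=V^{1+2/p}$ satisfy
$$\Delta w\le-c|x|^{s-2},\qquad\Delta u\ge c|x|^p\qquad\text{on }\overline K\setminus\{0\}.$$
For a constant $A>0$, define
$$\Psi_k^+:=\max\{V/2,\ V+w-Ah_ku\},\qquad\Psi_k^-:=\min\{2V,\ V-w+Ah_ku\}.$$
If $A\delta^2$ is small and $|\xi_{k+1}|\le r^{1/4}$, the second entries are the active ones at $X_k$, $X^-_{k+1}$, and $X_{k+1}$.

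Consider a jump on this event. If $\alpha>0$, then $G_0$ preserves $V$ and $u$ on $\partial K$ and lowers $w$ by $\varepsilon V^{s/p}\asymp r^s$. This dominates the errors $O(r^{p-3/4})$ from (8). So the jump lowers $w$ and $\Psi^+_{k+1}$ and raises $\Psi^-_{k+1}$. If $\alpha=0$, the jump still raises $\Psi^-_{k+1}$, because $V$ gains $(\Lambda-1)V\asymp r^p$.

Combining this with (7) and $h_k-h_{k+1}=O(h^2)$ gives
$$\pm\big(\mathbb E_k\Psi^\pm_{k+1}(X_{k+1})-\Psi^\pm_k(X_k)\big)\le-cr^{s-2}-cAhr^p+L(r^{p-3}+hr^p)+LAhr^p(r^{-1}+\delta^2),$$
where the upper sign requires $\alpha>0$. The right side is nonpositive if $A$ is large, then $R_0$ large, and $\delta$ small. When $|X_k|\le R_0$, all conditional moments of $X_{k+1}$ are bounded. This proves (b) with $\Phi_k=\Psi_k^+(X_k)$.

For (a), let $\Theta_k:=1+(\Psi^-_k(X_k)-M)_+$, where $M:=2\max_{R_0\mathbb B}V$. Then $\mathbb E_k\Theta_{k+1}\ge\Theta_k$: this is trivial if $r\le R_0$, and follows from Jensen's inequality otherwise. Let $r\ge R_1$, with $R_1$ large. With conditional probability at least $c$,
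$$|\xi_{k+1}|\le r_0\quad\text{and}\quad\nabla V(X_k)\cdot\xi_{k+1}\ge\tfrac12r_0|\nabla V(X_k)|.$$
On this event the flow step raises $\Psi^-$ by at least $cr^{p-1}$, for $A\delta^2$ small, and a jump can only raise it further. So $\Theta_{k+1}\ge\Theta_k+c\Theta_k^{1-1/p}$ there. Bound $\chi$ below by its tangent at $\Theta_k$, keeping the second-order term on this event. This gives (a).

For (c), the same estimates applied to $w$ alone give, for small $\delta$ and $r\ge R_0$,
$$\mathbb E_kw(X_{k+1})\le w(X_k)-c\,w(X_k)^{1-2/s}.$$
The function $v\mapsto(v^{2/s}+t)^{s/2}$ is concave and increasing for $t\ge0$. By Jensen's inequality,
$$\big(w(X_{k+i})^{2/s}+2ci/s\big)^{s/2}$$
is a supermartingale in $i$ until the time in (c), as in [20]. This proves (c) for $r\ge R_0$. For $r<R_0$, take one step first. $\square$

Using Lemma 4.1, fix $N$ so that, for large $k$,
$$\mathbb P_k(R_1\le|X_{k+N}|\le2R_1)\ge c\quad\text{on }\{|X_k|\le R_1\}.\tag{9}$$

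## 5. The diffusive scale

Let $\tau_k=h_1+\dots+h_k$, and let $Y^k(t)=Y_j$ for $\tau_j\le\tau_k+t<\tau_{j+1}$.

The *hybrid diffusion* $\mathsf Y$ starts in $\overline K\setminus\{0\}$, solves $d\mathsf Y=F_\beta(\mathsf Y)\,dt+d\mathsf B$ in $K$, where $\mathsf B$ is a Brownian motion, and is reset by $G_0$ on reaching $\partial K$. Since $n\ge2$, a single flight does not hit the origin. Let $\zeta\in(0,\infty]$ be the limit of the reset times.

Resets preserve $\rho$, and $\rho^2$ has a bounded Hessian. So $\rho(\mathsf Y)^2$ is a continuous Itô process that cannot explode, and it has a limit at $\zeta$ if $\zeta<\infty$. That limit is zero, because in a compact annulus consecutive resets are separated by flights of a definite length. Let $\theta_\varepsilon$ be the first time with $\rho(\mathsf Y)\le\varepsilon$. Then $\theta_\varepsilon\uparrow\zeta$ as $\varepsilon\downarrow0$.

**Lemma 5.1.** *Fix $\varepsilon>0$. Consider times $k\to\infty$ and histories with $Y_k\to y\in\overline K\setminus\{0\}$. The processes $Y^k$, under their conditional laws, and $\mathsf Y$, started at $y$, can be coupled so that, almost surely:*

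1. *the hitting times of $\{\rho\le\varepsilon\}$ converge to $\theta_\varepsilon$;*
2. *up to $\theta_\varepsilon$, the jump times converge and the paths converge locally uniformly off the jump times;*
3. *up to $\theta_\varepsilon$, $g(Y^k)\to g(\mathsf Y)$ locally uniformly for every continuous $g$ with $g\circ G_0=g$ on $\partial K$.*

*In the same sense, $\mathsf Y$ depends continuously on $y$.*

**Proof.** Until the first jump, (5) is an Euler scheme. Continue it past that jump as an Euler scheme with independent Gaussian noise. By the martingale invariance principle [24, Theorem 7.4.1], it converges to the diffusion without resets.

By Assumption 2.1, no jump occurs in a compact subset of $K$ for large $k$, and a jump must occur before the path is a fixed distance outside $\overline K$. The diffusion leaves $\overline K$ immediately after hitting the smooth boundary. So the first jump time and location converge, and the landing points converge to a point of $K$.

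Repeat this argument over the finitely many flights that precede $\theta_{\varepsilon/2}$ in a bounded time interval, and use Skorokhod's representation. Since $\nabla\rho\neq0$, $\rho(\mathsf Y)$ crosses the level $\varepsilon$ immediately after hitting it. This gives item 1. The same argument gives continuity in $y$. $\square$

**Lemma 5.2.** *Let $0<\varepsilon<M$, let $B$ be an open ball with closure in $K$, and let $J\subset(0,\infty)$ be compact. For large $k$ and all $t\in J$, $\mathbb P_k(Y^k(t)\in B)\ge c$ on $\{\varepsilon\le|Y_k|\le M\}$.*

**Proof.** After a possible initial reset, $\mathsf Y$ follows any given smooth path in the connected set $K$ closely with positive probability, by Girsanov's theorem. Apply Lemma 5.1 and compactness. $\square$

**Lemma 5.3.** *In the attracting case, for each $q\ge2$ there is $\delta_1>0$ such that, for large $k$,*
$$\mathbb E_kW(Y_{k+1})^q\le(1-ch_{k+1})W(Y_k)^q+Lh_{k+1}\quad\text{on }\{|x_k|\le\delta_1\}.\tag{10}$$
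*Almost surely on $\{x_k\to0\}$, $\liminf|Y_k|<\infty$ and $Y_k=O(k^\varepsilon)$ for every $\varepsilon>0$. If $x_k\to0$ almost surely, the sequence $Y_k$ is tight.*

**Proof.** On $\overline K$, $\nabla W\cdot F_\beta\le-(\kappa-\beta/2)W$. Apply Taylor's formula to (5), and absorb the lower powers of $W$ by Young's inequality. For small $\delta_1$, this gives (10) with $Y^-_{k+1}$ in place of $Y_{k+1}$.

By the strict jump inequality in Lemma 2.3, there is $\eta>0$ such that, for small $\delta_1$, a jump cannot increase $W$ when $|Y^-_{k+1}-Y_k|\le\eta|Y_k|$. Otherwise (5) implies $|Y_{k+1}|\lesssim\sqrt{h_k}(1+|\xi_{k+1}|)$, which contributes $O(h_k)$. This proves (10).

Iterating gives, for every large $k_1$,
$$\limsup_{k\to\infty}\mathbb E\big[|Y_k|^q;\ |x_j|\le\delta_1\text{ for }k_1\le j\le k\big]\le L,$$
with $L$ independent of $k_1$. The remaining claims follow from Fatou's lemma, the Borel–Cantelli lemma, and Markov's inequality. $\square$

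The following consequence of Lévy's zero-one law is used repeatedly. Almost surely, if $\mathbb P_k(\bigcup_{j\ge k}A_j)\ge c$ for infinitely many $k$, then infinitely many $A_j$ occur.

**Lemma 5.4.** *If the origin is repelling, then $\mathbb P(x_k\to0,\ \limsup|Y_k|=\infty)=0$.*

**Proof.** Take $M$ large and $\delta_1$ small. Suppose that $j$ is large, $|Y_j|\ge M$, and $|x_j|\le\delta_1$. On the event $|\xi_{j+1}|\le h_j^{-1/4}$, a jump can only increase $W$. Taylor's formula gives
$$\mathbb E_j\Big[\frac1{W(x_{j+1})};\ |\xi_{j+1}|\le h_j^{-1/4}\Big]\le\frac{1-\big(\kappa-L\delta_1-LM^{-2}-o(1)\big)h_{j+1}}{W(x_j)}\le\frac{1-ch_{j+1}}{W(x_j)}.$$
Start at a large time $k$ with $|Y_k|\ge M'\gg M$. Stop when $|Y_j|<M$ or $|x_j|>\delta_1$, and kill the process if the noise bound fails. Killing has probability $o(1)$, by the moment bounds.

The process cannot continue forever, since $\sum h_j=\infty$ and $1/W$ is bounded below on $\delta_1\mathbb B$. Reaching $|Y_j|<M$ multiplies $1/W$ by at least $cM'/M$, so it has probability $O(M/M')$. For large $M'$, the state therefore leaves $\delta_1\mathbb B$ with conditional probability at least $1/2$. Lévy's law finishes the proof. $\square$

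## 6. Almost sure behavior of the solutions to (2)

For a large index $k_1$, let $\sigma$ be the first $k\ge k_1$ with $|Y_k|>\delta$. Let $T_0$ be the first $k\ge k_1$ with $|X_k|\le R_0$, and let $T_{i+1}$ be the first such $k\ge T_i+N$. Cap all of these times at $\sigma$. The interval $[T_i,T_{i+1}]$ is the $i$th *cycle*.

**Lemma 6.1.** *Let $\alpha>2$. The cycle lengths have bounded conditional moments of order $s/2>1$. There is a deterministic integer $m$ such that, almost surely, $T_{i+1}\le mi$ eventually. Moreover, for some $R_2$ and all $R\in[R_2,\delta h_i^{-1/2}]$,*
$$\mathbb P_{T_i}\Big(\max_{T_i\le k\le T_{i+1}}|X_k|\ge R\Big)\ge cR^{-\alpha}\quad\text{on }\{T_i<\sigma\}.\tag{11}$$

**Proof.** The moment bound is Lemma 4.2(c), applied after $N$ steps. The strong law for martingale differences then gives $m$.

Let $R\ge R_1$. Let $\varsigma$ be the first time in the cycle with $|X_k|\ge R$, or the end of the cycle if there is none. Let $P$ be the probability in (11). By Lemma 4.2(a), $\Theta$ is a submartingale up to $\varsigma$. So (9) gives $\mathbb E_{T_i}(\Theta_\varsigma-1)\ge c$.

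If the level $R$ is not reached, then $\Theta_\varsigma=1$. If it is reached, then $|X_\varsigma|\lesssim R+|\xi_\varsigma|$. Hence
$$c\le LR^\alpha P+L\,\mathbb E_{T_i}\sum_{T_i<k\le T_{i+1}}|\xi_k|^\alpha\mathbf 1_{\{|\xi_k|>R\}}\le LR^\alpha P+L/R.$$
The same bound on the overshoot justifies the optional stopping. This proves (11) for large $R$. $\square$

The next theorem requires no stability property of the origin. Define the *collapse event*
$$\Omega_0:=\{x_k/\sqrt{h_k}\to0\}.$$

**Theorem 6.2.** *Under Assumptions 2.1 and 2.2, $\limsup|x_k|/\sqrt{h_k}=\infty$ almost surely outside $\Omega_0$. Moreover:*

*(a) If $b\alpha\le2$, then $\mathbb P(\Omega_0)=0$.*

*(b) If $b\alpha>2$, then for large $k$,*
$$\mathbb P_k(\Omega_0)\ge1-L\big(|Y_k|^\alpha+k^{1-b\alpha/2}\big).\tag{12}$$
*For every positive nondecreasing sequence $\{r_k\}$, almost surely on $\Omega_0$,*
$$\limsup_{k\to\infty}\frac{|x_k|}{h_kr_k}=\begin{cases}0&\text{if }\sum_k r_k^{-\alpha}<\infty,\\ \infty&\text{if }\sum_k r_k^{-\alpha}=\infty.\end{cases}\tag{13}$$

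**Proof.** By Lemma 5.2 and Lévy's law, a path that visits $\{\varepsilon\le|Y|\le M\}$ infinitely often also visits $\{|Y|>M\}$ infinitely often. This gives the first claim. The events $\{\sigma=\infty\}$ cover $\Omega_0$ as $k_1$ varies, so it is enough to work on one of them.

*Proof of (b).* By Lemma 4.2(b), the drift of $h_k^{\alpha/2}\Phi_k$ before $\sigma$ is at most $Lh_k^{\alpha/2}$. At $\sigma$, this process is at least $c\delta^\alpha$. For any $\alpha>0$, it follows that
$$\mathbb P_{k_1}(\sigma\le k)\lesssim|Y_{k_1}|^\alpha+\sum_{j=k_1}^kh_j^{\alpha/2}.\tag{14}$$

Suppose that $\sum r_k^{-\alpha}<\infty$. The process $z_k=r_k^{-\alpha}\Phi_k\mathbf 1_{\{k<\sigma\}}$ satisfies
$$\mathbb E_kz_{k+1}\le z_k-d_kz_k+Lr_{k+1}^{-\alpha},\qquad d_k:=1-(r_k/r_{k+1})^\alpha.$$
By the Robbins–Siegmund theorem [25], $z_k$ converges and $\sum d_kz_k<\infty$. Since $r_k\to\infty$, $\sum d_k=\infty$, so $z_k\to0$. This is the first case of (13). The choice $r_k=h_k^{-1/2}$ shows that $\{\sigma=\infty\}\subset\Omega_0$ almost surely, so (14) gives (12).

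Suppose that $\sum r_k^{-\alpha}=\infty$, and assume without loss of generality that $r_k\ge R_2$. By monotonicity, $\sum_ir_{mi}^{-\alpha}=\infty$. The terms with $r_{mi}>\delta h_i^{-1/2}$ have a finite sum and can be discarded. By (11) and the conditional Borel–Cantelli lemma, on $\{\sigma=\infty\}$ the $i$th cycle reaches $r_{mi}$ for infinitely many $i$. For large $i$, it does so at a time $k\le mi$. Thus $|X_k|\ge r_k$ infinitely often. Applying this to multiples of $r_k$ completes (13).

*Proof of (a) for $\alpha>2$.* Here $\sum h_i^{\alpha/2}=\infty$. The preceding argument, with level $\delta h_i^{-1/2}$ in cycle $i$, gives $|Y_k|\ge\delta m^{-b/2}$ infinitely often on $\{\sigma=\infty\}$.

*Proof of (a) for $\alpha\le2$.* Now $p\le2$. Put $U_k=\Theta_k^{2/p}$ and $\iota_k=\mathbf 1_{\{|X_k|\ge R_1\}}$. By Lemma 4.2(a), the drifts of $U_k\log U_k$ and $U_k^2$ are at least $c\iota_k$ and $c\iota_kU_k$, respectively. Define
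$$Q_k:=\frac{U_k\log U_k}{k\log k}+A\frac{U_k^2}{k^2}.$$
If $|Y_k|\le\delta$ and $U_k\le\eta k$ with $\eta\le1$, then
$$\mathbb E_kQ_{k+1}-Q_k\ge\frac{c\iota_k}{k\log k}+(cA\iota_k-L-2A\eta)\frac{U_k}{k^2}\ge\frac{c\iota_k}{k\log k}-\frac{L'}{k^2}.$$
The last step takes $A$ large and $\eta$ small, and uses that $U_k$ is bounded when $\iota_k=0$.

Since $h_k\ge a/k$, both conditions hold for large $k$ when $|Y_k|\le\delta'$, for a small $\delta'>0$. Stop the process when $|Y_k|>\delta'$. Its expectation stays bounded, since its value at the stopping time $k$ is at most $L(1+|\xi_k|^4/k^2)$. Hence $\sum\iota_k/(k\log k)<\infty$ almost surely on $\Omega_0$.

On the other hand, (9) gives $\mathbb P_k(\iota_k+\iota_{k+N}\ge1)\ge c$. By the conditional Borel–Cantelli lemma, that series diverges almost surely. So $\mathbb P(\Omega_0)=0$. $\square$

**Theorem 6.3.** *Let Assumptions 2.1 and 2.2 hold, and let the origin be repelling. Then $\{x_k\to0\}=\Omega_0$ almost surely. If $b\alpha\le2$, this event has probability zero. If $b\alpha>2$, it satisfies (12), and it has positive probability from every initial condition if the conditional law of $x^-_{k+1}$ always has full support.*

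**Proof.** Combine Lemma 5.4 with Theorem 6.2. Full support and item 4 of Assumption 2.1 give $\mathbb P(|Y_k|\le\varepsilon)>0$ for all $k\ge1$ and $\varepsilon>0$. Then apply (12). $\square$

**Theorem 6.4.** *Under Assumptions 2.1 and 2.2, in the attracting case, almost surely on $\{x_k\to0\}$,*
$$\limsup_{k\to\infty}\frac{\log|x_k|}{\log k}=-\max\Big\{\frac b2,\ b-\frac1\alpha\Big\},$$
*where $1/0=\infty$. If $b\alpha>2$, the integral test (13) holds almost surely on $\{x_k\to0\}$.*

**Proof.** If $b\alpha\le2$, then $\limsup|Y_k|=\infty$ by Theorem 6.2, while $Y_k=O(k^\varepsilon)$ by Lemma 5.3. The exponent is therefore $-b/2$.

Let $b\alpha>2$. On $\{x_k\to0\}$, Lemma 5.3 gives $\liminf|Y_k|<\infty$. Lemma 5.2 and Lévy's law improve this to $\liminf|Y_k|=0$. By (12), $\mathbb P_k(\Omega_0)\ge1/2$ infinitely often, so $\Omega_0$ occurs. Now apply (13) with $r_k=k^{1/\alpha}$ and with $r_k=k^{1/\alpha+\varepsilon}$. $\square$

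**Example 6.5 (Sector with resets, revisited).** Take $\theta=\pi/6$ and $\gamma=2^{-1/4}$, so that $\alpha=4$. For $F(x)=x$, no nonzero solution to (1) converges to the origin. Yet the simulator does so with positive probability, for every $a>0$ and every $b\in(1/2,1]$. For $F(x)=-x$ and $h_k=1/k$, paths converging to the origin have the exact rate exponent $3/4$, in place of the classical $1/2$.

## 7. Limit laws

Let $\Gamma(z)=z$ for $z\in K$ and $\Gamma(z)=G_0(z)$ otherwise.

**Theorem 7.1.** *Let Assumptions 2.1 and 2.2 hold. In the attracting case, suppose that $x_k\to0$ almost surely and $\alpha>2$. Suppose also that the conditional law of $\xi_{k+1}$ converges weakly, uniformly as $|x_k|+h_k\to0$, to a law $\nu$ with a density. Then $x_k/h_k$ converges in law to the unique invariant probability $\pi$ of the Markov chain*
$$Z_{j+1}=\Gamma(Z_j+\xi'_{j+1}),\qquad \xi'_j\ \text{iid with law }\nu,$$
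*and $\pi(|z|>R)\asymp R^{2-\alpha}$ for large $R$.*

**Proof.** The proofs of Lemmas 4.1, 4.2, and 6.1 apply to $Z$ with $h=0$ and $\sigma=\infty$. Lemma 4.1, followed by one more step, shows that bounded sets are small sets and that $Z$ is aperiodic. By Lemma 4.2(c), return times to $R_0\mathbb B$ have bounded mean. So $Z$ has a unique invariant probability $\pi$, and its law converges to $\pi$ in total variation [26, Theorem 13.0.1]. The convergence is uniform over bounded sets of initial points, because the one-step law is continuous in total variation.

*Tails.* By Lemma 4.2(b), an excursion from $R_0\mathbb B$ satisfies $\mathbb E[|Z_\varsigma|^\alpha;\varsigma<\infty]\le L$, where $\varsigma$ is its first time outside $R\mathbb B$. By Lemma 4.2(c), its remaining length has conditional mean at most $L|Z_\varsigma|^2\le LR^{2-\alpha}|Z_\varsigma|^\alpha$. The excursion formula for $\pi$ [26, Theorem 10.0.1] gives the upper bound.

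For the lower bound, a cycle reaches radius $LR$ with probability at least $cR^{-\alpha}$, by (11). During the next $cR^2$ steps, the partial sums of the noise stay below $R$ with probability at least $1/2$, by Kolmogorov's inequality. A jump from radius $r$ lands at distance at least $cr$ from $\mathbb R^n\setminus K$. So, for $L$ large, at most one jump occurs during these steps and the chain stays outside $R\mathbb B$. Since cycles have bounded mean length, the ergodic theorem gives $\pi(|z|>R)\ge cR^{2-\alpha}$.

*Tightness of $X_k$.* Fix $\varepsilon>0$. By Lemma 5.3, choose $M$ with $\mathbb P(|Y_j|>M)\le\varepsilon$ for all $j$. Consider the flow times $\tau_k-2i$ for $i=1,\dots,l$. With probability at least $1-2\varepsilon$, at least half of them have $|Y|\le M$. From each such time, the process visits $\{|Y|\le\varepsilon\}$ within unit flow time with probability bounded below, by Lemma 5.2. So, for a large fixed $l$ and large $k$, it visits that set during $[\tau_k-2l,\tau_k-1]$ with probability at least $1-3\varepsilon$.

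Start from the first such visit. By (14), $|Y|$ exceeds $\delta$ by step $k$ with probability $O(\varepsilon^\alpha)+o(1)$, because $\alpha>2$ and the flow time is bounded. Outside that event, Lemma 4.2(c) gives two bounds. The probability that $X$ does not visit $R_0\mathbb B$ by step $k$ is $O(\varepsilon^s)$. The probability that its last visit precedes step $k-N'$ is $O(\sum_{j\ge N'}j^{-s/2})$. In the remaining case, $X_k$ is at most $N'$ steps from $R_0\mathbb B$, and so is bounded in probability. This proves tightness.

*Convergence.* The map $\Gamma$ is continuous off the null set $\partial K$. By (4) and Assumption 2.1, for fixed $j$ the conditional law of $X_k$ given $\mathcal F_{k-j}$ approaches the $j$-step law of $Z$ from $X_{k-j}$, uniformly on bounded sets. Let $k\to\infty$, using tightness, and then let $j\to\infty$. $\square$

When $0<\alpha<2$, the simulator passes through the Zeno point of $\mathsf Y$. The main task in the next proof is to show that it continues in only one way.

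**Theorem 7.2.** *Let Assumptions 2.1 and 2.2 hold. In the attracting case, suppose that $x_k\to0$ almost surely and $\alpha<2$. Then $x_k/\sqrt{h_k}$ converges in law to a probability $\mu$ that has a density and is carried by $K$. It depends only on $K$, $G_0$, $F_\beta$, and $\Sigma$.*

**Proof.** Here $p<2$. All estimates below are uniform over the processes that satisfy the assumptions from time $k$ on, with the same conical data and constants. After enlarging the constants, this class contains the Gaussian simulator of $(\overline K,F_0,\mathbb R^n\setminus K,G_0)$, started at time $k$ from any point of $\overline K$.

Write $A_k\approx g$ if $\mathbb E_kA_k-g(Y_k)\to0$ uniformly over this class and over bounded sets of $Y_k$. Functions on $\overline K$ are extended continuously to $\mathbb R^n$.

*Step 1: little time is spent near the origin.* We claim that, for fixed $T$ and bounded $Y_k$,
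$$\lim_{\varepsilon\to0}\ \limsup_{k\to\infty}\ \sup\ \mathbb E_k\int_0^T\mathbf 1_{\{|Y^k(t)|\le\varepsilon\}}\,dt=0.\tag{15}$$
By (10), the path leaves $M'\mathbb B$ before time $T+1$ with probability $O(M'^{-2})$, so it may be stopped there. On this horizon, $h_j\asymp h:=h_k$.

A *passage* runs from an entry into $\{|Y|\le\delta'\}$ to the next exit from $\{|Y|\le\delta\}$. Choose $\delta'$ so small that $\rho$ must halve between passages. By Lemma 5.1, each gap between passages exceeds a fixed time with conditional probability at least $1/2$. So the expected number of passages is bounded.

Let $t_*=L(\varepsilon^2/h)^{p/2}$. Choose $\chi$ with $\chi(1)=\chi'(1)=0$ and $0\le\chi''(t)\le t^{2/p-2}$, with equality on the right for $t\le t_*$ and $\chi''=0$ for $t\ge2t_*$. Then $\chi'\lesssim t_*^{2/p-1}$. At the end of a passage, $\Theta$ has mean $O(h^{-p/2})$. By Lemma 4.2(a), the expected number of steps of a passage with $|X_j|\ge R_1$ and $|Y_j|\le\varepsilon$ is at most
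$$Lt_*^{2/p-1}h^{-p/2}\lesssim\varepsilon^{2-p}/h.$$
By (9), a bound of the same order holds for the steps with $|X_j|<R_1$. This proves (15).

*Step 2: a Harnack inequality up to the boundary.* Fix $\lambda>0$. Call a bounded function $v$ *$\lambda$-harmonic* in a band $\{r'<\rho<r''\}\cap\overline K$ if $v\circ G_0=v$ on $\partial K$ there and $e^{-\lambda t}v(\mathsf Y_t)$ is a martingale until exit from the band. We claim that if $v\ge0$ is $\lambda$-harmonic in $\{r/4<\rho<4r\}$ and $r\le1$, then
$$\sup_{r\le\rho\le2r}v\le L\inf_{r\le\rho\le2r}v,\tag{16}$$
with $L$ independent of $r$.

Rescale to $r=1$. The drift and the discount rate stay bounded, and $v$ solves a uniformly elliptic equation inside $K$. Fix $y_*\in K$ with $\rho(y_*)=1$. Chains of interior Harnack inequalities give an exponent $q$ such that
$$c\,d^qv(y_*)\le v(y)\le Ld^{-q}v(y_*),\qquad d=\operatorname{dist}(y,\partial K),\quad\tfrac12\le\rho(y)\le\tfrac52.$$
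The map $G_0$ preserves $\rho$ and sends $\partial K$ well inside $K$. So $v\asymp v(y_*)$ on $\partial K$ in this range.

Choose $\vartheta<2^{-q}$. Since $\partial K$ is smooth, there is $\eta>0$ with the following property for all $l\le1/4$. From distance $d\le\eta l$, the diffusion hits $\partial K$ before time $l^2$, and before $\rho$ changes by $l$, with probability at least $1-\vartheta$. Taking $l=1/4$ gives $v\ge cv(y_*)$ on $\{1\le\rho\le2\}$.

For the upper bound, let $S(t)=\sup\{v:1-t\le\rho\le2+t\}$. For $t+l\le1/2$, the two cases $d>\eta l$ and $d\le\eta l$ give
$$S(t)\le Ll^{-q}v(y_*)+\vartheta S(t+l).$$
Iterating with $l=1/4,1/8,\dots$ gives $S(0)\le Lv(y_*)$. This proves (16).

*Step 3: a ratio limit at the origin.* For bounded continuous $g$, put
$$\mathcal R^\varepsilon g(y):=\mathbb E_y\int_0^{\theta_\varepsilon}e^{-\lambda t}g(\mathsf Y_t)\,dt,\qquad\theta_0:=\zeta.$$
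Let $g,g'\ge0$ vanish near the origin, with $g'\not\equiv0$ on $K$. Then $v=\mathcal R^0g$ and $v'=\mathcal R^0g'>0$ are $\lambda$-harmonic near the origin. Let $[m_r,M_r]$ be the smallest closed interval containing the values of $v/v'$ on $\{\rho=r\}$.

For small $r$, the strong Markov property shows that $v/v'\in[m_r,M_r]$ on all of $\{0<\rho\le r\}$. Apply (16) to $v-m_{4r}v'$, to $M_{4r}v'-v$, and to $v'$. This gives
$$M_r-m_{4r}\le L^2(m_r-m_{4r}),\qquad M_{4r}-m_r\le L^2(M_{4r}-M_r).$$
Adding these inequalities yields
$$M_r-m_r\le\frac{L^2-1}{L^2+1}(M_{4r}-m_{4r}).$$
So $v/v'$ has a limit $\ell(g,g')$ at the origin.

*Step 4: convergence of resolvents.* Let $I_k(g)=\int_0^\infty e^{-\lambda t}g(Y^k(t))\,dt$. Take $g,g'$ as in Step 3, let $\varepsilon'\ll\varepsilon$ be small, and suppose that $\rho(Y_k)\le\varepsilon$. Cut the path into excursions that begin when $\rho\ge\varepsilon$ and end when $\rho\le\varepsilon'$. Only these excursions contribute to $I_k(g)$ and $I_k(g')$. By the moment bounds, with probability $1-o(1)$ they all begin in the band $\{\varepsilon\le\rho\le2\varepsilon\}$.

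By Lemma 5.1, an excursion from $y$ contributes its initial discount factor times $\mathcal R^{\varepsilon'}g(y)+o(1)$ in conditional mean, and similarly for $g'$. As $\varepsilon'\to0$, the differences $\mathcal R^0g-\mathcal R^{\varepsilon'}g$ and $\mathcal R^0g'-\mathcal R^{\varepsilon'}g'$ decrease to zero. By (16), they do so uniformly on the band, where $\mathcal R^0g'$ is bounded below. So the ratio of the two contributions is close to $\ell(g,g')$ for every excursion. Summing,
$$\mathbb E_kI_k(g)-\ell(g,g')\,\mathbb E_kI_k(g')\to0\qquad\text{as }k\to\infty,\ Y_k\to0.$$

Let $g'$ increase to $1$ through cutoff functions. Then $\ell(g,g')$ decreases to a limit, and $\mathbb E_kI_k(g')$ approaches $1/\lambda$ by (15). Therefore $\mathbb E_kI_k(g)$ has a limit, denoted $\mathcal R_\lambda g(0)$, as $k\to\infty$ and $Y_k\to0$. This limit is determined by $\mathsf Y$. By (15) and linearity, the conclusion extends to all bounded continuous $g$.

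Let $\mathcal C$ be the set of bounded continuous $g$ on $\overline K$ with $g\circ G_0=g$ on $\partial K$. By Lemma 5.1, $\mathcal C$ contains
$$g_\varepsilon:=\mathcal R^\varepsilon g+(1-\lambda\mathcal R^\varepsilon1)\,\mathcal R_\lambda g(0).$$
Stopping at $\{\rho\le\varepsilon\}$ shows that $\mathbb E_kI_k(g)-g_\varepsilon(Y_k)\to0$ as $k\to\infty$ and then $\varepsilon\to0$, uniformly on bounded sets. Every starting point occurs in our class of processes. So $g_\varepsilon$ converges locally uniformly to some $\mathcal R_\lambda g\in\mathcal C$, and $I_k(g)\approx\mathcal R_\lambda g$.

The measures $\mathcal R_\lambda(y,\cdot)$ are absolutely continuous. Indeed, $\mathcal R^0(y,\cdot)$ is a sum of occupation measures of an elliptic diffusion. Away from the origin, $\mathcal R_\lambda(0,\cdot)$ is locally dominated by a multiple of such a measure, by Step 3 and (16). It has no atom at the origin, by (15).

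*Step 5: the limiting semigroup.* For $g\in\mathcal C$, the functions $t\mapsto\mathbb E_kg(Y^k(t))$ are asymptotically equicontinuous. To see this, note that (10) makes large values of $Y$ unlikely and keeps small values small over short times. From a compact annulus, item 3 of Lemma 5.1 applies.

By the Arzelà–Ascoli theorem and uniqueness of Laplace transforms,
$$g(Y^k(t))\approx P_tg,\tag{17}$$
locally uniformly in $t$. Here $t\mapsto P_tg(y)$ is the continuous function with Laplace transform $\lambda\mapsto\mathcal R_\lambda g(y)$. Since $\mathcal R_\lambda g\in\mathcal C$, the same argument gives $P_tg\in\mathcal C$. The tower property gives $P_{t+t'}=P_tP_{t'}$.

Let $E$ be $\overline K$ with each $y\in\partial K$ identified with $G_0(y)$. This relation is closed and preserves $\rho$, so $E$ is locally compact and metrizable, and $\mathcal C$ is its space of bounded continuous functions. By the Riesz theorem and (10), the $P_t$ are Markov kernels on $E$. The open set $O=K\setminus G_0(\partial K)$ embeds in $E$ and has full Lebesgue measure in $\overline K$.

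*Step 6: ergodicity.* By (10), $P_t\rho^2\le Le^{-ct}\rho^2+L$. Fix $t\ge3$ with $Le^{-ct}\le1/2$, and a small ball $B$ with closure in $O$.

By (15) and (10), from any bounded set the simulator visits a fixed compact annulus before time $1$ with probability at least $1/2$. By Lemma 5.2, it is then in $B$ at time $t-1$ with probability bounded below. From $\overline B$, Lemma 5.1 and positivity of the heat kernel killed outside a slightly larger ball apply. They show that $P_t(y,\cdot)$ dominates a positive multiple of Lebesgue measure on $B$, uniformly over bounded $y$.

Harris' theorem [27] states that this drift inequality, together with a minorization on each sublevel set of $\rho^2$, gives a unique invariant probability $\mu$ for $P_t$. It also gives $P_{jt}(y,\cdot)\to\mu$ in total variation, uniformly on those sets. By uniqueness, $\mu$ is invariant for the whole semigroup. Thus $\mu=\lambda\mu\mathcal R_\lambda$, so $\mu$ has a density and $\mu(O)=1$.

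Finally, apply (17) from flow time $\tau_k-jt$, where $Y$ is tight by Lemma 5.3. Letting $k\to\infty$ and then $j\to\infty$ gives $\mathbb Eg(Y_k)\to\int g\,d\mu$ for all $g\in\mathcal C$. This class includes all continuous functions with compact support in $O$. Since $\mu(O)=1$, weak convergence on $\mathbb R^n$ follows. $\square$

## 8. A proof of the existence of the exponent

**Proof of Theorem 3.1.** Suppose that $V$ and $V'$ satisfy (6) with degrees $p<p'$. Then $U=V^{p'/p}$ is strictly subharmonic on $K$. The ratio $U/V'$ has degree zero and is preserved by $G_0$ on $\partial K$. So its maximum $m$ over $\overline K\setminus\{0\}$ is attained inside $K$. Then $U-mV'$ is strictly subharmonic and has an interior maximum, which is impossible. This proves uniqueness.

Let $S$ be the trace of $K$ on the unit sphere. Let $\lambda_1>0$ be its first Dirichlet eigenvalue, with positive eigenfunction $e_1\le1$. Put $\omega(p)=p(p+n-2)$, and let $p_K>0$ solve $\omega(p_K)=\lambda_1$.

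For $p\in(0,p_K)$ and continuous $\phi$ on $\partial S$, the problem
$$\Delta_Sv+\omega(p)v=0\ \text{ in }S,\qquad v=\phi\ \text{ on }\partial S$$
has a unique solution and obeys the strong maximum principle. Its extension $H_p\phi$ of degree $p$ is harmonic on $K$. Define
$$\mathcal T_p\phi:=(H_p\phi)\circ G_0\big|_{\partial S}.$$
Since $G_0(\partial S)$ is a compact subset of $K$, interior estimates show that $\mathcal T_p$ is compact. It maps nonzero nonnegative functions to strictly positive ones.

By the Krein–Rutman theorem [28, Theorem 19.3], the spectral radius $\Lambda(p)$ of such an operator is a positive eigenvalue with a strictly positive eigenfunction $\phi_p$. The identity $\phi_p=\mathcal T_p\phi_p/\Lambda(p)$ shows that $\phi_p$ is smooth. By boundary regularity, $V_p:=H_p\phi_p$ is smooth and positive on $\overline K\setminus\{0\}$. It extends to a smooth positive function of degree $p$ on $\mathbb R^n$, and $V_p\circ G_0=\Lambda(p)V_p$ on $\partial K$.

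The compact operators $\mathcal T_p$ depend continuously on $p$ in norm, so $\Lambda$ is continuous. On $S$, the function $H_p1-1$ has zero boundary values and satisfies
$$(-\Delta_S-\omega(p))(H_p1-1)=\omega(p)\ge\omega(p)e_1.$$
By the maximum principle, $H_p1\ge\omega(p)e_1/(\lambda_1-\omega(p))$. Hence $\Lambda(p)\ge\min\mathcal T_p1\to\infty$ as $p\uparrow p_K$.

If $\Lambda(p)=1$ for some $p\in(0,p_K)$, then $V_p$ solves (6). Otherwise $\Lambda>1$ throughout $(0,p_K)$, and any $p<\min\{1,p_K\}$ gives the second alternative. $\square$
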